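# Lifted Inference Is Hard with a Single Edge Orbit

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted variational inference reduces a symmetric graphical model to a problem with a few variables per node orbit and edge orbit. We ask whether exact inference also becomes tractable when these orbits are few. We show that it does not, even when the lifted graph is one node with one loop and the lifted marginal polytope is a polygon. Specifically, MAP inference in the zero-field repulsive Ising model, that is, maximum cut, is NP-hard on connected arc-transitive graphs of bounded degree. Without the degree bound, and at any fixed repulsive coupling, the partition function of an $N$-node arc-transitive graph is #P-hard to compute, and its logarithm is NP-hard to approximate within $N^{2-\epsilon}$. Consequently, unless P = NP, no efficient tightening makes the lifted tree-reweighted bound accurate on all of these models. The proof stores a Boolean formula in a graph without breaking its symmetry, and then merges all orbits into one while keeping count of the solutions.

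## 1 Introduction

Symmetry can make inference cheap in models whose tree-width defeats the classical algorithms. In the variational framework of Bui, Huynh and Riedel [4], the saving is measured by the *lifted graph*, whose nodes and edges are the orbits of the ground nodes and edges. Bui, Huynh and Sontag [5] wrote the tree-reweighted (TRW) bound [19] on this graph. They also introduced exchangeable polytope constraints, which describe the lifted marginal polytope of a complete graph exactly. The lifted graph in that case is a single node with a loop. Every arc-transitive graph has such a lifted graph, so it is natural to ask whether a small lifted graph is enough to put exact answers within reach.

Earlier work does not decide this. The tractability results of [13, 17] need few orbits of *configurations*, a much stronger condition than few orbits of edges. Clique and chromatic number are hard on circulant graphs [7] and on other Cayley graphs [9]. These graphs have one node orbit, but the reductions spend one orbit of edges under the translation group on each edge of the input. Fixed first-order models [2, 14] and translation-invariant tilings [11] have boundedly many orbits, but only one instance of each size. Their hardness is accordingly stated for exponential-time or unary classes such as NEXP and $\#\mathrm P_1$, and it uses several predicates or a large alphabet.

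We prove that exact inference remains hard for binary variables, one node orbit, one arc orbit and one parameter. We obtain (1) NP-hardness of MAP inference and of the lifted marginal polytope, even at bounded degree, (2) #P-hardness of the partition function, and (3) NP-hardness of approximating the log-partition function within an error close to the trivial one. To our knowledge, these are the first NP-hardness results for maximum cut or Ising inference on edge-transitive graphs.

The reduction has three steps. We first encode a formula in a node-transitive coloured digraph. We then check satisfiability on this digraph with local constraints that form a single orbit. Finally, we convert any such constraint system into a maximum cut problem on an arc-transitive graph. The supplementary material contains the proofs omitted from the main text.

## 2 Background

Let $\mathcal G=(V,E)$ be a connected simple graph with $N$ nodes. For $x\in\{\pm1\}^V$, let $\mathrm{cut}(x)$ be the number of edges whose ends disagree. We consider the model

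$$\Pr(x)=\frac{\lambda^{\mathrm{cut}(x)}}{Z},\qquad Z=\sum_x\lambda^{\mathrm{cut}(x)},\qquad \lambda=e^\theta>1.$$

The zero-field Complete-Graph model of [5] is the case $\mathcal G=K_N$.

An *arc* is an ordered pair of adjacent nodes, and $\mathcal G$ is *arc-transitive* if its automorphism group is transitive on arcs. The lifted marginals of such a graph are three numbers $\bar\tau=(\bar\tau_{++},\bar\tau_{--},\bar\tau_{+-})$ with $\bar\tau_{++}+\bar\tau_{--}+2\bar\tau_{+-}=1$. Each configuration gives such a triple, namely the fractions of arcs with these sign patterns. The convex hull of these triples is the *lifted marginal polytope* $\bar{\mathcal M}(\mathcal G)$.

The symmetric edge appearance probability is $(N-1)/|E|$. For an outer bound $\mathrm{OUTER}\supseteq\bar{\mathcal M}(\mathcal G)$, the lifted TRW bound of [5] therefore reads

$$\ln Z\le B=\sup_{\bar\tau\in\mathrm{OUTER}}\ 2\theta|E|\,\bar\tau_{+-}+N\,H(\bar\tau)-(N-1)\,I(\bar\tau),\tag{1}$$

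where $H$ is the entropy of a node and $I$ is the mutual information of an edge. The objective sees only $N$ and $|E|$. Everything else about the graph has to enter through the polytope.

We call $\mathcal G$ *evenly covered* if it has a nonempty family of 4-cliques that contains every edge equally often. At most four of the six edges of a 4-clique can be cut. Hence an evenly covered graph satisfies

$$\mathrm{cut}(x)\le\tfrac23|E|,\tag{2}$$

with equality exactly when $x$ sums to zero on every clique of the family. We call such an $x$ *perfect*.

**Example.** In lifted form, (2) says $\bar\tau_{+-}\le 1/3$. This follows from the exchangeable polytope constraints of [5] for a cluster of size four. They allow equality only at $(\frac16,\frac16,\frac13)$, where the cluster always has two plus signs. For $K_4$ this point is a true marginal. We will see that deciding whether it is one for a given arc-transitive graph is NP-hard.

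## 3 Hardness with One Orbit

Write $\#\varphi$ for the number of satisfying assignments of a CNF formula $\varphi$, taken over the variables that occur in it.

**Theorem 1.** *There are an absolute constant $D$ and a polynomial-time algorithm that, given a CNF formula $\varphi$, outputs a positive integer $C_\varphi$ and a graph $\mathcal G_\varphi$ with the following properties. The graph is connected, arc-transitive, evenly covered and of degree at most $D$. It has exactly $C_\varphi\cdot\#\varphi$ perfect configurations.*

The theorem follows from Lemma 4 and Theorem 5 below. The automorphism group of a bounded-degree graph can be computed in polynomial time [16], so the difficulty does not lie in finding the symmetry.

**Theorem 2.** *Fix a rational $\lambda>1$ and $0<\epsilon<1$. On connected arc-transitive graphs:*

*(a) MAP inference, and deciding whether $(\frac16,\frac16,\frac13)\in\bar{\mathcal M}(\mathcal G)$, are NP-hard, even for degree at most $D$;*

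*(b) computing $Z$ is #P-hard;*

*(c) approximating $\ln Z$ within additive error $N^{2-\epsilon}$ is NP-hard;*

*(d) approximating the edge marginal $\Pr(x_u\ne x_v)$ within additive error $N^{-\epsilon}$ is NP-hard.*

The proof is in the supplementary material. The exponent in (c) is best possible, because $0\le\ln Z=O(N^2)$.

Theorem 2 separates the two approximations made in (1). With the exact polytope we have $B\le\theta\max_x\mathrm{cut}(x)+N\ln2\le\ln Z+N\ln 2$, so the TRW entropy costs at most $N\ln2$. Now take any family of outer bounds for which (1) can be evaluated in polynomial time. Unless P = NP, it overestimates $\ln Z$ by more than $N^{2-\epsilon}$ on infinitely many arc-transitive graphs.

## 4 Storing a Formula Symmetrically

### 4.1 Twisted Digraphs

We need a structure that holds an arbitrary string although all its nodes look alike. We use a parity twist in the manner of Cai, Fürer and Immerman [6], and take the twist to be a multilinear form. Translating such a form changes it only by terms that omit one of its arguments. The digraph is designed to absorb exactly those terms.

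Let $k\ge3$ be prime and $X=(\mathbb F_2^2)^{\mathbb Z_k}$. A point $\xi\in X$ consists of *blocks* $\xi_i=(\xi_{i,0},\xi_{i,1})$, and $e_{i,b}$ denotes the unit vector of coordinate $(i,b)$. For a set $W\subseteq\{0,1\}^{\mathbb Z_k}$ invariant under cyclic rotation, define

$$T_W(\xi)=\sum_{w\in W}\ \prod_{i\in\mathbb Z_k}\xi_{i,w_i}\in\mathbb F_2 .$$

Put $\nu_W(\xi,0)=T_W(\xi)$, and $\nu_W(\xi,i)=0$ for $i\neq0$.

The digraph $\mathcal A(k,W)$ has nodes $(\xi,i,a,y)\in X\times\mathbb Z_k\times\mathbb F_2\times\mathbb F_2$. Eight coloured arcs leave each node:

| Colour | Heads |
|---|---|
| $b\in\{0,1\}$ | $(\xi+e_{i,b},\ i,\ a,\ y')$ for both values of $y'$ |
| $2$ | $(\xi,\ i+1,\ a',\ y+a+\nu_W(\xi,i))$ for both values of $a'$ |
| $3$ | $(\xi,\ i,\ a+1,\ y)$ |
| $4$ | $(\xi,\ i,\ a,\ y+1)$ |

Homomorphisms and automorphisms are required to preserve colours. A *frame* is a node together with a listing of its eight outgoing arcs in nondecreasing order of colour.

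**Lemma 3.** *The digraph $\mathcal A(k,W)$ is connected, and its automorphism group is transitive on frames. The number of homomorphisms $\mathcal A(k,W)\to\mathcal A(k',W')$ is*

$$h_k=k\,4^k\,2^{k4^{k-1}+3^k}$$

*if $(k,W)=(k',W')$, and zero otherwise.*

Let $\varphi$ be written as a binary string of length $L$. Take the least prime $k\ge3$ with $2^k\ge k(L+1)$. Then $\{0,1\}^{\mathbb Z_k}$ has at least $L+1$ rotation classes, which we order by their least elements. Pad the string with $10\cdots0$ until it has one bit per class, and let $W$ be the union of the classes whose bit is 1. We write $\mathcal A_\varphi=\mathcal A(k,W)$.

The pair $(k,W)$ determines $\varphi$. By Bertrand's postulate $k=O(\log L)$, so $\mathcal A_\varphi$ can be built in polynomial time.

### 4.2 Local Verification

A *constraint system* consists of a finite set $U$ of variables, a finite alphabet $\Lambda$, a nonempty relation $R\subseteq\Lambda^r$, and a set $\Omega\subseteq U^r$ of *scopes* that together contain every variable. A *solution* is a map $\psi:U\to\Lambda$ with $\psi(s):=(\psi(s_1),\dots,\psi(s_r))\in R$ for all $s\in\Omega$.

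The system is *homogeneous* if $\Omega$ is a single orbit of some group of permutations of $U$. It is *connected* if any two scopes are joined by a chain of scopes in which consecutive members share a variable. Its *degree* is the largest number of scopes containing one variable.

**Lemma 4.** *There are fixed $\Lambda$, $R$ and $\Delta$ for which the following holds. Given $\varphi$, one can construct in polynomial time a prime $n$ and a connected homogeneous system of degree at most $\Delta$ with exactly $n^2h_k\cdot\#\varphi$ solutions.*

The construction follows the universal proof labelling scheme [10, 15]. Every node of $\mathcal A_\varphi$ guesses a formula $\varphi'$, a satisfying assignment of it, and its own image in $\mathcal A_{\varphi'}$. Every arc checks that the guesses at its two ends fit together. Lemma 3 then forces $\varphi'=\varphi$. To keep the alphabet fixed, each check is run as a Turing machine tableau on an $n\times n$ torus. The solution chooses the origin of the torus, by a device we take from Gottesman and Irani [11].

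## 5 Collapsing to a Single Arc Orbit

Replacing each constraint by a cut gadget would create several node and edge orbits, because the parts of a gadget play different roles. We instead run many copies of the system side by side, so that each edge of the new graph plays every role in some copy. Permuting the copies then makes all edges equivalent. The work lies in showing that no unintended optimal cuts appear.

**Theorem 5.** *Fix $\Lambda$, $R$ and $\Delta$. There are constants $c$ and $D$ and a polynomial-time algorithm that turns any connected homogeneous system of degree at most $\Delta$ into a connected, arc-transitive, evenly covered graph of degree at most $D$. The number of perfect configurations of the graph is $2c$ times the number of solutions of the system.*

Theorem 1 follows with $C_\varphi=2c\,n^2h_k$.

### 5.1 The Graph

We first pass to binary variables, using the long code [3]. A *kind* is either a pair $(l,A)$ with $1\le l\le r$ and $A\subseteq\Lambda$, or a subset $S\subseteq R$. Let $K$ be the set of kinds. Each kind stands for a subset of $R$:

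$$[(l,A)]=\{\omega\in R:\omega_l\in A\},\qquad [S]=S.$$

Let $\bar\kappa$ denote the kind $R\setminus[\kappa]$. We single out the kinds $\top=(1,\Lambda)$ and $\bot=\emptyset\subseteq R$.

A *pattern* is any reordering of a quadruple of one of two forms:

- $(\kappa,\bar\kappa,\bot,\top)$, where $\kappa\in K$;
- $(S_1,S_2,S_3,\top)$, where $S_1,S_2,S_3$ partition $R$, with empty parts allowed.

A map $\sigma:K\to\{\pm1\}$ is *good* if it sums to zero on every pattern. In particular, a good map is not constant.

The *bits* are the pairs $(u,A)$ with $u\in U$, $A\subseteq\Lambda$, and, disjointly, the pairs $(s,S)$ with $s\in\Omega$, $S\subseteq R$. A scope $s$ sees one bit of each kind:

$$\langle s,(l,A)\rangle=(s_l,A),\qquad\langle s,S\rangle=(s,S).$$

A *bit solution* is a map $f$ from bits to $\{\pm1\}$ such that $\kappa\mapsto f\langle s,\kappa\rangle$ is good for every scope $s$.

**Lemma 6.** *There are exactly twice as many bit solutions as solutions.*

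Let $c$ be four times the number of patterns, and call $1,\dots,c$ the *slots*. An *array* is a $4\times c$ matrix in which every pattern occurs exactly four times as a column. Permuting the rows or the columns of an array gives an array. So all rows of all arrays are rearrangements of one another. Let $\mathcal L\subseteq K^c$ be the set of these rearrangements, which we call *words*. We write $v^{ii'}$ for the word $v$ with slots $i$ and $i'$ exchanged.

Taking four copies of each pattern gives two kinds of freedom.

- **(F1)** Any four slots of a word can be given arbitrary kinds. Indeed, each kind occurs at least four times in a word.
- **(F2)** Any word $v$ is the first row of an array in which up to four columns are prescribed patterns, provided their first entries agree with $v$. Indeed, the columns with first entry $\kappa$ can be distributed arbitrarily over the slots where $v$ equals $\kappa$.

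A *step of type* $\gamma=(\kappa,\kappa')$ leads from a scope $s$ to a scope $s'$ if $\langle s,\kappa\rangle=\langle s',\kappa'\rangle$. Its reverse is a step of type $\gamma^{-1}=(\kappa',\kappa)$. We consider only types that occur. By homogeneity, every scope admits a step of every type. By connectedness, any two scopes are joined by a sequence of steps.

A *move* changes a tuple $\mathbf s=(s^1,\dots,s^c)\in\Omega^c$ by a step of some type $\gamma$ in one slot and a step of type $\gamma^{-1}$ in another. Moves are reversible, so they divide $\Omega^c$ into classes. Fix one class $\mathcal C$. Every scope occurs in every slot of some member of $\mathcal C$, because one slot can walk anywhere while another compensates.

The nodes of our graph $\mathcal G$ are the tuples of bits

$$\langle\mathbf s,v\rangle=\big(\langle s^1,v_1\rangle,\dots,\langle s^c,v_c\rangle\big),\qquad\mathbf s\in\mathcal C,\ v\in\mathcal L .$$

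For each $\mathbf s\in\mathcal C$ and each array, we put a clique on the four nodes given by the rows of the array. These nodes are distinct, since for any two rows some column has $\top$ in one and $\bot$ in the other.

A node can have several names. If a move takes $\mathbf s$ to $\mathbf s'$ by a step of type $(\kappa,\kappa')$ in slot $i$ and a step of the reverse type in slot $i'$, then

$$\langle\mathbf s,v\rangle=\langle\mathbf s',v^{ii'}\rangle\qquad\text{whenever }v_i=\kappa,\ v_{i'}=\kappa'.\tag{3}$$

**Lemma 7.** *The graph $\mathcal G$ is connected, arc-transitive and evenly covered by these cliques. Its degree is at most $D=(\Delta|K|)^c$, and it can be built in polynomial time.*

### 5.2 The Perfect Configurations

A slot $j$ and a bit solution $f$ give a perfect configuration: assign to each node the value of $f$ on its $j$-th bit. To show that there are no others, we begin with the nodes over one fixed $\mathbf s$. The next lemma is a relative of the rigidity results for colourings of graph powers [12] and for Boolean degree-one functions [8].

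**Lemma 8.** *Let $F:\mathcal L\to\{\pm1\}$ sum to zero over the rows of every array. Then $F(v)=\sigma(v_j)$ for a unique slot $j$ and a unique good map $\sigma$.*

*Proof.* We first show that $F(v)-F(v^{ii'})$ depends only on $i,i',v_i,v_{i'}$. Let $l,l'$ be two further slots. By (F2), choose an array with first row $v$ whose column $m$ is

$$(v_m,\bar v_m,\bot,\top)\ \text{ for }m\in\{i,i'\},\qquad(v_m,\bot,\bar v_m,\top)\ \text{ for }m\in\{l,l'\}.$$

Let $w$ be its second row. Exchanging columns $i$ and $i'$ leaves the last two rows unchanged, so

$$F(v)-F(v^{ii'})=F(w^{ii'})-F(w).$$

Exchanging columns $l$ and $l'$ beforehand replaces $v$ by $v^{ll'}$ and leaves $w$ unchanged. The left side is therefore invariant under all permutations of the slots other than $i,i'$. Denote it by $\delta_{ii'}(v_i,v_{i'})$.

Since $F$ is not constant, some $\delta_{ii'}(a,b)$ is nonzero. It equals $\pm2$, and $F$ equals half of it on every word with $(v_i,v_{i'})=(a,b)$. For $l,l'\notin\{i,i'\}$, (F1) lets us evaluate any $\delta_{ll'}(a',b')$ on such a word, so it is zero. Hence $F(v)=F_0(v_i,v_{i'})$ for some $F_0:K^2\to\{\pm1\}$.

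For a third slot $l$ and all kinds $a',b',e$, we have $F_0(a',e)-F_0(b',e)=\delta_{il}(a',b')$. So $F_0$ is a function of its first argument plus a function of its second. If both were nonconstant, their sum would take at least three values. Thus $F(v)=\sigma(v_j)$ for some slot $j$.

Every pattern can be placed in column $j$, so $\sigma$ is good. Uniqueness follows from (F1), because $\sigma$ is not constant. ∎

The other slots have to move whenever slot $j$ does, so they might record the path it took. The following lemma rules this out.

**Lemma 9.** *If two members of $\mathcal C$ agree in slot $j$, they are joined by moves that do not involve slot $j$.*

*Proof of Theorem 5.* By Lemmas 6 and 7, it suffices to show that every perfect configuration $x$ comes from exactly one pair $(j,f)$. For $\mathbf s\in\mathcal C$, apply Lemma 8 to $v\mapsto x\langle\mathbf s,v\rangle$ to obtain a slot $j_{\mathbf s}$ and a good map $\sigma_{\mathbf s}$.

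Consider a move from $\mathbf s$ to $\mathbf s'$ on slots $i,i'$. Suppose first that $j_{\mathbf s}\notin\{i,i'\}$. On the words in (3), the value of $x$ is then a nonconstant function of slot $j_{\mathbf s}$ alone. By (F1),

$$j_{\mathbf s'}=j_{\mathbf s}\quad\text{and}\quad\sigma_{\mathbf s'}=\sigma_{\mathbf s}.\tag{4}$$

Since moves are reversible, it also follows that $j_{\mathbf s}\in\{i,i'\}$ implies $j_{\mathbf s'}\in\{i,i'\}$.

Now suppose that $j_{\mathbf s}=i$ and that slot $i$ makes a step of type $\gamma$. Choose a third slot $l$. Obtain $\mathbf u$ from $\mathbf s$ by making the given step in slot $i'$ and a step of type $\gamma$ in slot $l$. By (4), $j_{\mathbf u}=i$. The tuples $\mathbf u$ and $\mathbf s'$ differ by a move on slots $i,l$. Hence $j_{\mathbf s'}\in\{i,l\}\cap\{i,i'\}=\{i\}$. We conclude that $j_{\mathbf s}$ has a constant value $j$ on $\mathcal C$.

By (4) and Lemma 9, $\sigma_{\mathbf s}$ depends only on the scope $s=s^j$, so we write it as $\sigma_s$. If $\langle s,\kappa\rangle=\langle s',\kappa'\rangle$, this step in slot $j$ extends to a move within $\mathcal C$, and (3) gives $\sigma_s(\kappa)=\sigma_{s'}(\kappa')$. Therefore $f\langle s,\kappa\rangle=\sigma_s(\kappa)$ is a well-defined bit solution, and $x$ comes from $(j,f)$. The uniqueness in Lemma 8 shows that $x$ determines this pair. ∎

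## 6 Discussion and Conclusion

The symmetry groups in our construction are very large, and some such feature is needed. There are $2^{O(\log^3g)}$ groups of order at most $g$ [18]. A connected graph with an arc-transitive group is determined by that group, a node stabilizer, and one element taking the node to a neighbour. The stabilizer is generated by at most $\log_2g$ elements. So only quasi-polynomially many $N$-node graphs have an arc-transitive group of quasi-polynomial order. Their maximum cuts can be stored in a table and looked up by isomorphism testing, which takes quasi-polynomial time [1]. NP-hardness on these graphs would thus give NP circuits of quasi-polynomial size.

We have shown that the size of the lifted graph, which governs the size of the lifted TRW objective, places no bound on the cost of exact inference. The exactness of the exchangeable constraints of [5] on complete graphs comes from the full symmetric group. It has no efficient extension to all models with the same lifted graph unless P = NP.

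Our results have two limitations. First, the constant $D$ is enormous, and we do not know the least degree at which hardness begins. Second, the reduction separates lifted marginal polytopes only by $N^{-\epsilon}$. Whether this polygon can be approximated to every constant accuracy in polynomial time remains open.

## Supplementary Materials

### Proof of Theorem 2

Let $\mathcal G_\varphi$ have $N_0$ nodes and $m$ edges.

(a) By Theorem 1, $\varphi$ is satisfiable exactly when the maximum cut is $2m/3$. If $x$ is perfect, the triples of $x$ and $-x$ average to $(\frac16,\frac16,\frac13)$. If no configuration is perfect, then $\bar\tau_{+-}<1/3$ throughout $\bar{\mathcal M}(\mathcal G_\varphi)$.

For the other parts, let $t$ be a multiple of 3. Replace each node by $t$ nonadjacent copies and each edge by a complete bipartite graph. The result is connected and arc-transitive, with $N=N_0t$ nodes and $mt^2$ edges. Put $M=2mt^2/3$.

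Suppose that $j_v$ copies of node $v$ have sign $+$, and put $z_v=2j_v/t-1$. The cut is $t^2\sum_{uv\in E}(1-z_uz_v)/2$. This is multilinear in $z$, so its maximum is $t^2$ times the maximum cut of $\mathcal G_\varphi$. A vector $z\in\{\pm1\}^V$ gives cut $M$ if it is perfect, and at most $M-t^2/3$ otherwise.

(b) On a 4-clique,

$$\sum_{uv}\frac{1-z_uz_v}{2}=4-\frac14\Big(\sum_vz_v\Big)^2-\frac14\sum_v(1-z_v^2).$$

Sum this over the covering family. Each node lies in at least as many cliques as each edge, so

$$\mathrm{cut}\le M-\sum_vj_v(t-j_v).$$

Let $b_t=\sum_{j=1}^{t-1}\binom tj\lambda^{-j(t-j)}$. We split $Z$ into the configurations with $z$ perfect, those with $z\in\{\pm1\}^V$ not perfect, and the rest. This gives

$$0\le\lambda^{-M}Z-C_\varphi\cdot\#\varphi\le2^{N_0}\lambda^{-t^2/3}+(2+b_t)^{N_0}-2^{N_0}.$$

Since $b_t\le2\sum_{j\ge1}(t\lambda^{-t/2})^j$, the right side is below 1 when $t$ is a large enough constant multiple of $N_0$. Then $\#\varphi=\lfloor\lambda^{-M}Z\rfloor/C_\varphi$.

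(c) Take $t$ to be a large constant multiple of $N_0^{\lceil4/\epsilon\rceil}$, so that $t^2\ge N^{2-\epsilon/2}$. If $\varphi$ is satisfiable, then $\ln Z\ge\theta M$. Otherwise $\ln Z\le\theta(M-t^2/3)+N\ln2$. These thresholds differ by more than $2N^{2-\epsilon}$.

(d) Keep the same $t$. The number $\ln Z$ equals $\theta\,\mathbb E[\mathrm{cut}]$ plus the entropy of the model. So $\mathbb E[\mathrm{cut}]\ge M-N\ln2/\theta$ if $\varphi$ is satisfiable, and $\mathbb E[\mathrm{cut}]\le M-t^2/3$ otherwise. By symmetry the edge marginal is $\mathbb E[\mathrm{cut}]/(mt^2)$. As $mt^2\le N^2$, its two thresholds differ by more than $2N^{-\epsilon}$. ∎

### Proof of Lemma 3

Call $\beta=(\xi,i)$ a *base point*. Define permutations of the base points by

$$\pi_b(\xi,i)=(\xi+e_{i,b},i)\quad(b=0,1),\qquad\pi_2(\xi,i)=(\xi,i+1).$$

They generate a transitive group, and colours 3 and 4 connect the four nodes over each base point. So the digraph is connected.

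A map $\mathcal A(k,W)\to\mathcal A(k',W')$ preserves colours 3 and 4 exactly when it has the form

$$(\beta,a,y)\mapsto\big(g(\beta),\ a+\alpha(\beta),\ y+\eta(\beta)\big).$$

Such a map preserves the other colours exactly when three conditions hold:

1. $g$ commutes with $\pi_0,\pi_1,\pi_2$;
2. $\alpha(\xi,i)$ does not depend on the block $\xi_i$;
3. $\eta(\pi_2\beta)+\eta(\beta)=\alpha(\beta)+\nu_W(\beta)+\nu_{W'}(g(\beta))$ for all $\beta$.

The cycles of $\pi_2$ have length $k$ in the source and $k'$ in the target. Condition 1 therefore forces $k'\mid k$, and so $k'=k$.

Let $\mathrm{rot}$ move block $i$ to block $i+1$. The $k4^k$ maps

$$g(\xi,i)=(\mathrm{rot}^d\xi+\zeta,\ i+d),\qquad d\in\mathbb Z_k,\ \zeta\in X,$$

satisfy condition 1, and they send $(0,0)$ to every base point. By transitivity, a map satisfying condition 1 is determined by the image of $(0,0)$. So there are no others.

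Fix such a $g$. Summing condition 3 around each cycle of $\pi_2$ shows that it can be solved for $\eta$ exactly when

$$\sum_i\alpha(\xi,i)=T_W(\xi)+T_{W'}(\mathrm{rot}^d\xi+\zeta)\qquad\text{for all }\xi.\tag{5}$$

In that case $\eta$ has one free bit for each $\xi$.

The $4^k$ squarefree monomials form a basis of the functions $X\to\mathbb F_2$. Let $\mathcal N$ be the span of those that omit at least one block entirely. Its dimension is $4^k-3^k$. The functions $\alpha$ satisfying condition 2 form a space of dimension $k4^{k-1}$, and the left side of (5) maps this space onto $\mathcal N$.

Expanding the products and using the rotation invariance of $W'$ gives

$$T_{W'}(\mathrm{rot}^d\xi+\zeta)\equiv T_{W'}(\xi)\pmod{\mathcal N}.$$

Thus (5) is solvable exactly when $T_W+T_{W'}\in\mathcal N$. Every monomial of $T_W+T_{W'}$ involves all blocks, so this means $W=W'$. The number of triples $(g,\alpha,\eta)$ is then

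$$k4^k\cdot2^{k4^{k-1}-4^k+3^k}\cdot2^{4^k}=h_k .$$

All these homomorphisms are bijections of a finite digraph, hence automorphisms, and they are transitive on base points.

A frame over $\beta$ is specified by five bits. These are the coordinates $a,y$ of its node, the $y$-coordinates of the first heads of colours 0 and 1, and the $a$-coordinate of the first head of colour 2. An automorphism with $g=\mathrm{id}$ adds to them the bits

$$\alpha(\beta),\quad\eta(\beta),\quad\eta(\pi_0\beta),\quad\eta(\pi_1\beta),\quad\alpha(\pi_2\beta).$$

We can prescribe these freely. Since $k\ge3$, some $\alpha$ depending only on $i$ has sum zero and the two prescribed values. The three values of $\eta$ lie on different cycles of $\pi_2$. So the automorphism group is transitive on frames. ∎

### Proof of Lemma 4

*Labels.* A *label for $\varphi'$* is the canonical binary encoding of a triple $(\varphi',z,u)$, where $z$ satisfies $\varphi'$ and $u$ is a node of $\mathcal A_{\varphi'}$. Let $Q(b,\ell,\ell')$ say that the strings $\ell,\ell'$ are labels $(\varphi',z,u)$ and $(\varphi',z,u')$, with the same $\varphi'$ and $z$, such that $(u,u')$ is an arc of colour $b$. This predicate is decidable in polynomial time.

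An assignment of strings $\ell(v)$ to the nodes of $\mathcal A_\varphi$ is *valid* if $Q(b,\ell(v),\ell(v'))$ holds for every arc $(v,v')$, where $b$ is its colour. Since $\mathcal A_\varphi$ is connected, a valid assignment amounts to one pair $(\varphi',z)$ and a homomorphism $\mathcal A_\varphi\to\mathcal A_{\varphi'}$. By Lemma 3, $\varphi'=\varphi$, and there are exactly $h_k\cdot\#\varphi$ valid assignments.

Fix a deterministic polynomial-time Turing machine for $Q$ with a single one-way infinite tape. It receives the two strings on separate tracks and $b$ in its initial state, and it idles after halting. Choose an odd prime $n$, polynomial in $L$, that exceeds both the length of every label for $\varphi$ and the running time on every pair of such labels.

*Variables.* There is a variable $(o,p,q)$ for each node or arc $o$ of $\mathcal A_\varphi$, each *column* $p\in\mathbb Z_n$ and each *row* $q\in\mathbb Z_n$. An arc variable holds a tape symbol, together with a machine state if the head is there. A node variable holds a letter from $\{0,1,\text{blank}\}$ and five flags in $\{0,1\}$: a column mark $\mu$, a row mark $\mu'$, parities $\rho,\rho'$ and a diagonal flag $d$. The alphabet $\Lambda$ is the disjoint union of these two sets of values.

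*Rules.* Each variable must hold a value of its own sort. In addition we require the following.

1. For each $(p,q)$, the five flags agree at the two ends of every arc. The letter, $\mu$ and $\rho$ are unchanged by $q\mapsto q+1$. The flags $\mu'$ and $\rho'$ are unchanged by $p\mapsto p+1$. Finally, $d(p+1,q+1)=d(p,q)$.
2. No two consecutive columns are marked. We have $\rho(p+1)=0$ if column $p+1$ is marked, and $\rho(p+1)=1-\rho(p)$ otherwise. The same holds for rows, with $\rho'$.
3. $\mu(p)+\mu'(q)+d(p,q)\ne2$.
4. A blank in column $p$ is followed by a blank in column $p+1$, unless that column is marked.
5. For each arc $(v,v')$, read its rows as tapes that begin at a marked column. A marked row is the initial configuration of the machine for the colour of the arc and the letters of $v$ and $v'$. Every unmarked row follows from the preceding row by one step, in which the head may not leave the tape. A row preceding a marked row contains no non-accepting state.

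*Counting solutions.* By rule 1, the flags do not depend on the node. As $n$ is odd, rule 2 forces at least one marked column and one marked row, and the marks determine the parities.

Suppose that columns $p$ and $p+\delta$ are marked, with $\delta\neq0$, and let row $q$ be marked. Rule 3 gives $d(p,q)=1$. Hence $d(p+\delta,q+\delta)=1$, and so row $q+\delta$ is marked. Since $n$ is prime, every row is then marked, contrary to rule 2. So exactly one column is marked, and likewise exactly one row. Rules 1 and 3 now hold exactly when $d$ is the indicator of the diagonal through their crossing. The flags can therefore be set in exactly $n^2$ ways.

Given the flags, rule 4 says that each node carries a string of length at most $n$, padded with blanks. Rule 5 determines the arc variables, and it can hold only if the assignment of strings is valid. By the choice of $n$, every valid assignment does satisfy it. The number of solutions is thus $n^2h_k\cdot\#\varphi$.

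*Scopes.* For each frame and each $(p,q)$, form a scope by listing the variables $(o,p+p',q+q')$ in a fixed order. Here $p'\in\{0,1,2\}$ and $q'\in\{0,1\}$, and $o$ runs through the node of the frame, its eight arcs and their eight heads.

Each cell of a tableau is determined by three cells of the preceding row and the nearby marks. So every rule is a conjunction of conditions that each lie within one scope. Let $R$ be the conjunction of these conditions for the node and arcs of a frame. It does not depend on the frame, the position or $\varphi$, and it is nonempty because satisfiable formulas exist.

By Lemma 3, $\mathrm{Aut}(\mathcal A_\varphi)\times\mathbb Z_n^2$ is transitive on scopes. The system is connected because $\mathcal A_\varphi$ and the torus are. Each node has eight frames and, by transitivity, eight incoming arcs. So the degree is at most $9\cdot8\cdot6$. ∎

### Proof of Lemma 6

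For $\varepsilon\in\{\pm1\}$ and $\omega\in R$, let $\sigma_{\varepsilon,\omega}(\kappa)$ be $\varepsilon$ if $\omega\in[\kappa]$ and $-\varepsilon$ otherwise. These maps are good and distinct. We claim that there are no other good maps.

Let $\sigma$ be good. After a change of sign we may assume $\sigma(\top)=1$. For $S\subseteq R$, put $P(S)=(1+\sigma(S))/2\in\{0,1\}$. Every partition of $R$ into three parts satisfies $P(S_1)+P(S_2)+P(S_3)=1$. The partition $(R,\emptyset,\emptyset)$ gives $P(\emptyset)=0$ and $P(R)=1$. Comparing $(S_1,S_2,S_3)$ with $(S_1\cup S_2,\emptyset,S_3)$ shows that $P$ is additive. Hence $P$ is the point mass at some $\omega$. The pattern $(\kappa,\bar\kappa,\bot,\top)$ gives $\sigma(\kappa)=-\sigma(\bar\kappa)$, so $\sigma=\sigma_{1,\omega}$.

A bit solution therefore gives a pair $(\varepsilon_s,\omega_s)$ at each scope $s$. Suppose that $s_l=s'_{l'}=u$. The shared bit $(u,\Lambda)$ forces $\varepsilon_s=\varepsilon_{s'}$, and the bits $(u,\{a\})$ then force $(\omega_s)_l=(\omega_{s'})_{l'}$. By connectedness there is one common sign $\varepsilon$, and $\omega_s=\psi(s)$ for a unique solution $\psi$.

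Conversely, any sign $\varepsilon$ and solution $\psi$ define a bit solution. It takes the value $\varepsilon$ on $(u,A)$ when $\psi(u)\in A$, the value $\varepsilon$ on $(s,S)$ when $\psi(s)\in S$, and $-\varepsilon$ elsewhere. The two constructions are mutually inverse. ∎

### Proof of Lemma 7

Let $\Gamma$ be a group of permutations of $U$ with orbit $\Omega$. It acts on bits by $g\langle s,\kappa\rangle=\langle gs,\kappa\rangle$. The wreath product $\Gamma\wr S_c$ applies an element of $\Gamma$ in each slot and permutes the slots. It takes moves to moves, so it permutes the classes of $\Omega^c$.

Any two arrays differ by a permutation of columns. Hence the wreath product is transitive on pairs consisting of a tuple $\mathbf s\in\Omega^c$ and an array. The stabilizer of $\mathcal C$ is therefore transitive on the pairs with $\mathbf s\in\mathcal C$, and it acts on $\mathcal G$ by automorphisms.

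Since the rows of an array can be permuted, every arc of $\mathcal G$ is given by the first two rows of such a pair. So this stabilizer is transitive on arcs. It preserves the family of cliques, so every edge lies in equally many of them.

For connectedness, fix $\mathbf s$, a word $v$ and slots $l,l'$. By (F2), some array has first row $v$ and has $\bot$ in slots $l,l'$ of its second row. Exchanging these columns shows that $\langle\mathbf s,v\rangle$ and $\langle\mathbf s,v^{ll'}\rangle$ have a common neighbour. So the nodes over $\mathbf s$ lie in one component. By (3), two tuples related by a move share a node, and hence $\mathcal G$ is connected.

Each bit is seen by at most $\Delta$ scopes. A node therefore lies over at most $\Delta^c$ tuples, and each tuple has at most $|K|^c$ nodes over it. This bounds the degree. Finally, $c$ is a constant, so $\mathcal C$ and $\mathcal G$ can be found in polynomial time by a search in $\Omega^c$. ∎

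### Proof of Lemma 9

Consider tuples of scopes indexed by the $c-1\ge3$ slots other than $j$, and their classes under moves. We let a step type $\gamma$ act on classes as follows: take any member of the class, make any single step of type $\gamma$ in any slot, and take the class of the result.

This action is well defined. Two steps of type $\gamma$ from the same tuple, made in different slots, give tuples that differ by a move. Two such steps in the same slot can each be compared with a step in another slot. Finally, if two tuples differ by a move, then making the same step in a third slot gives two tuples that again differ by a move.

The action of $\gamma^{-1}$ is inverse to that of $\gamma$. The actions of any two types commute, since the steps can be made in different slots.

Suppose that $\gamma_1,\dots,\gamma_m$ are the types along a closed walk in $\Omega$ starting at a scope $s$. Every class contains a tuple with $s$ in some slot, because that slot can walk to $s$ while another compensates. Performing the closed walk in that slot returns the same tuple. Hence the product of $\gamma_1,\dots,\gamma_m$ acts as the identity.

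Now let $\mathbf s,\mathbf s'\in\mathcal C$ agree in slot $j$, and join them by moves. Slot $j$ performs a closed walk, say with types $\gamma_1,\dots,\gamma_m$. The class of the remaining slots is unchanged by the moves that avoid $j$, and the other moves act on it by $\gamma_1^{-1},\dots,\gamma_m^{-1}$. By commutativity, their product is the identity. So the remaining slots of $\mathbf s$ and $\mathbf s'$ lie in the same class, as required. ∎
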